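# An asymptotically sharp bound on the total efficiency of balanced ranked-set sampling

Claude

*Autonomous unpublished manuscript*

**Abstract** In balanced ranked-set sampling (RSS) with set size $m$, one ranking must serve every characteristic that is measured. We bound what it can achieve in total. For any population, any ranking rule, and any $n$ uncorrelated characteristics, the relative efficiencies of the sample means exceed one by a total of at most $m\{2+C\min(1,n/m)^{1/100}\}$, where $C$ is an absolute constant. The constant 2 cannot be lowered. When $n=o(m)$ and $\log n\sim\log m$, it is attained asymptotically by matching bivariate uniform units to a planar grid. Ranking by a single variable always gives a total below $m$. Thus, in this range, a second ranking dimension doubles the attainable gain, and further dimensions add nothing to first order. The proof rests on a new constraint on rank-based strata: in the coordinates that carry large efficiencies, the ranks available to a unit lie, on average, close to a plane.

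**Keywords** Imperfect rankings · Judgment post-stratification · Multiple characteristics · Optimal matching · Relative efficiency

## 1 Introduction

Ranked-set sampling (RSS) goes back to McIntyre (1952). It substitutes cheap inspection for expensive measurement. Units are inspected in independent sets of size $m$, the members of each set receive the ranks $1,\ldots,m$, and one member is measured. In balanced RSS, every rank is measured equally often. In judgment post-stratification (JPS), due to MacEachern et al. (2004), a random member of each set is measured and its rank is recorded. In both schemes, the ranks act as strata.

Let $X$ be the full description of a random unit, and let $R$ be its rank. A *characteristic* is a real function $g(X)$ with finite, positive variance. The efficiency of the balanced RSS mean of $g$, relative to the mean of a simple random sample of the same size, is

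$$\mathrm{RE}(g)=\frac{\mathrm{Var}\,g(X)}{E\,\mathrm{Var}\{g(X)\mid R\}}.$$

This is also the large-sample efficiency of the standard JPS mean. It is at least 1 for any ranking (Dell and Clutter 1972). Takahasi and Wakimoto (1968) showed that even perfect ranking on $g$ gives at most $(m+1)/2$.

Most studies record many characteristics, and a ranking that suits one may be useless for another. Patil et al. (1994) and Ridout (2003) studied ways to compromise, while Al-Saleh and Zheng (2002) and Chen and Shen (2003) ranked on two variables in turn. One may also assign ranks by matching the units to fixed points in several dimensions (Chernozhukov et al. 2017). These are particular rules. We ask what the best rule can achieve.

For uncorrelated characteristics $g_1,\ldots,g_n$, define the *total gain* as $\sum_j\{\mathrm{RE}(g_j)-1\}$. Requiring zero correlation prevents one gain from being counted repeatedly. Bounding the terms separately allows a total of order $nm$. We prove that, for every population and every rule,

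$$\sum_{j=1}^n\{\mathrm{RE}(g_j)-1\}\le m\left\{2+C\min(1,n/m)^{1/100}\right\},\tag{1}$$

where $C$ is an absolute constant. The right side is asymptotically attainable when $n=o(m)$ and $\log n\sim\log m$.

Our starting point is the discovery by Frey and Ozturk (2011) that strata formed by ranking obey constraints that ordinary strata can violate. We read their constraints as a two-dimensional isoperimetric inequality for a Markov chain on the ranks. This gives a bound of order $m\log(n+1)$. Most of our work goes into removing the logarithm and identifying the constant.

The closest results of this precision concern random matching on surfaces. Ajtai et al. (1984) discovered a logarithmic factor in the planar matching cost. For squared distance, Caracciolo et al. (2014) predicted its coefficient, Ambrosio et al. (2019) proved the prediction, and Xu (2026) obtained the next term. In those papers the surface is given. We assume no geometry, and two-dimensionality is a conclusion.

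From that literature we borrow the idea of testing against the solution of a Poisson equation. We also use Nash's heat-kernel argument (Nash 1958; Diaconis and Saloff-Coste 1996) and truncated heat kernels, as in work on small-set expansion (Arora et al. 2015). Our Lemma 4 is a discrete relative of the inequality of Michael and Simon (1973). Its proof adapts convexity arguments like those of Kuo and Trudinger (1990), Castillon (2010), and Serre (2018). The principle that spectral growth limits the local rank of gradients appears, for self-similar fractals, in Hino (2013).

Section 2 develops the basic constraints, and Sect. 3 proves local planarity. Section 4 proves (1). Section 5 evaluates ranking on a line and in a plane, and Sect. 6 describes what remains open. The proof of Lemma 4 is in the appendix.

## 2 The constraints

Let $m\ge2$, and let $X_1,\ldots,X_m$ be independent with common distribution $F$ on an arbitrary measurable space. A *ranking rule* assigns them a permutation $(R_1,\ldots,R_m)$ of $1,\ldots,m$. It may use the whole set, knowledge of $F$, and extra randomness. Shuffling the units does not change the in-stratum distributions, so we take the pairs $(X_j,R_j)$ to be exchangeable. We write $(X,R)=(X_1,R_1)$.

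Throughout, $C$ and $c$ are positive absolute constants whose values may change. We write $|\cdot|$ for the Euclidean norm, $|\cdot|_p$ for the $\ell^p$ norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random quantity. The coordinate vectors of $\mathbb R^m$ are $\delta_a$, and their sum is $\mathbf 1$.

Let $q(x)$ be the vector with entries $q_a(x)=\Pr(R=a\mid X=x)$. Draw $R'$ from $q(X)$ using fresh randomness, so that $R$ and $R'$ are independent and identically distributed given $X$. The transition matrix from $R$ to $R'$ is

$$P=mE[q(X)q(X)^{\mathsf T}].$$

It is symmetric, doubly stochastic, and positive semidefinite. Put $L=I-P$. Let $u_1,\ldots,u_{m-1}$ be orthonormal eigenvectors of $P$ in $\mathbf 1^\perp$, with eigenvalues $\lambda_1\ge\cdots\ge\lambda_{m-1}\ge0$.

For a vector-valued function $f$ of the rank, define

$$\Delta f=f(R)-f(R'),\qquad f^\circ=f(R)-E[f(R)\mid X],\qquad Lf(a)=f(a)-\sum_bP_{ab}f(b).$$

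Expanding the products gives

$$E\langle\Delta f,\Delta g\rangle=2E\langle f^\circ,g^\circ\rangle=2E\langle f(R),Lg(R)\rangle.\tag{2}$$

Every rank must be used once, however unbalanced the set may be. The first lemma expresses this in terms of the imbalance vectors

$$\zeta=\sum_{j=1}^m\{q(X_j)-\mathbf 1/m\},\qquad \xi=-\sum_{j=2}^m\{q(X_j)-\mathbf 1/m\}.$$

**Lemma 1** *The following statements hold.*

*(i) $\xi$ is independent of $(X,R')$, has mean zero, and satisfies $\mathrm{Cov}(\xi)\preceq\frac{m-1}{m}P\preceq I$.*

*(ii) $\zeta$ is independent of $R$, and $|\xi+\zeta|\le1$.*

*(iii) For each unit vector $v$, both $E\exp|\langle v,\xi\rangle|$ and $E\exp|\langle v,\zeta\rangle|$ are at most 6.*

*(iv) If $f$ takes values in $\mathbf 1^\perp$, then*

$$E\langle\xi,f^\circ\rangle=E\langle P\delta_R,f(R)\rangle.\tag{3}$$

*Proof* Part (i) holds because $Eq(X)=\mathbf 1/m$ and $\mathrm{Cov}\,q(X)\preceq P/m$.

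The vector $\zeta$ is a symmetric function of the units. For bounded $h$, exchangeability gives

$$E[h(\zeta)1\{R=a\}]=\frac1mE\Big[h(\zeta)\sum_j1\{R_j=a\}\Big]=\frac1mEh(\zeta).$$

Also, $\xi+\zeta=q(X)-\mathbf 1/m$ has norm at most 1. This proves (ii).

The variables $\langle v,q(X_j)-\mathbf 1/m\rangle$ are independent, centered, and bounded by 1, with variances at most $1/m$. Part (iii) follows from $\exp(s)\le1+s+s^2$ for $|s|\le1$.

By (i), the left side of (3) equals $E\langle\xi,f(R)\rangle$. By (ii),

$$E[\xi\mid R]=E[q(X)\mid R]-\mathbf 1/m=P\delta_R-\mathbf 1/m.$$

This proves (iv). □

We call $e_k=1/(1-\lambda_k)$ the $k$th *principal efficiency* of the rule.

**Lemma 2** *We have $1\le e_k\le m$. For uncorrelated characteristics $g_1,\ldots,g_n$,*

$$\sum_{j=1}^n\{\mathrm{RE}(g_j)-1\}\le\sum_{k\le\min(n,m-1)}(e_k-1).$$

*The principal efficiencies that exceed 1 are attained by uncorrelated characteristics.*

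*Proof* Apply (3) to $f(a)=u_k(a)u_k$. By (2), Lemma 1(i), and the Cauchy–Schwarz inequality,

$$\frac{\lambda_k}{m}\le\left(\frac{m-1}{m}\lambda_k\right)^{1/2}\left(\frac{1-\lambda_k}{m}\right)^{1/2}.$$

Hence $\lambda_k\le1-1/m$, which proves the first claim.

For centered $g$, let $Kg(a)=E[g(X)\mid R=a]$. When the ranks carry the uniform measure, $KK^*$ is the restriction of $P$ to $\mathbf 1^\perp$. Thus $K^*K$ has the same nonzero eigenvalues. Put $\psi(s)=s/(1-s)$. If $g$ has variance 1, Jensen's inequality gives

$$\mathrm{RE}(g)-1=\psi(\langle g,K^*Kg\rangle)\le\langle g,\psi(K^*K)g\rangle,$$

with equality for eigenfunctions. Summed over $n$ orthonormal functions, the right side is at most the sum of the $n$ largest eigenvalues of $\psi(K^*K)$. □

Now let $A$ be a measurable set of units, let $J$ be a set of $k$ ranks, and let $N_A=\sum_j1_A(X_j)$. Since $\sum_j1_J(R_j)=k$,

$$mE|1_A(X)-1_J(R)|\ge E|N_A-k|.\tag{4}$$

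For a half-line $A$, this is a restatement of Theorem 1 of Frey and Ozturk (2011). We use it to control $H_t=\exp(-tL)$, which is symmetric and doubly stochastic. Write $h_t(a)=H_{2t}(a,a)=|H_t\delta_a|^2$.

**Lemma 3** *For $0<t\le m$ and every rank $a$,*

$$h_t(a)\le C/t,\qquad E|H_t\delta_R-H_t\delta_{R'}|^2\le C/t^2.$$

*Proof* Let $1\le k\le m/2$. We first check that $E|N_A-k|\ge c\sqrt k$. This is immediate if $|EN_A-k|\ge k/2$. Otherwise, the binomial variable $N_A$ has variance $\sigma^2\ge k/8$ and fourth central moment $\mu_4\le3\sigma^4+\sigma^2\le11\sigma^4$. Hölder's inequality then gives

$$2E|N_A-k|\ge E|N_A-EN_A|\ge\sigma^3/\sqrt{\mu_4}\ge c\sqrt k.$$

Put $q_J=\sum_{a\in J}q_a$, and take $A=\{q_J>1/2\}$ in (4). We obtain

$$\sum_{a\in J,\,b\notin J}P_{ab}=mE[q_J(1-q_J)]\ge\frac m2E\min(q_J,1-q_J)\ge c\sqrt k.\tag{5}$$

Let $f\ge0$ have at most $m/2$ nonzero entries. Applying (5) to the level sets of $f^2$ gives

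$$|f|_4^2\le\int_0^\infty\big(\#\{f^2>s\}\big)^{1/2}ds\le C\sum_{a,b}P_{ab}|f(a)^2-f(b)^2|\le C\langle f,Lf\rangle^{1/2}|f|.$$

Since $|f|^3\le|f|_1|f|_4^2$, it follows that $|f|^2\le C|f|_1\langle f,Lf\rangle^{1/2}$.

Let $p=H_t\delta_a$, and let $\mu$ be a median of its entries. Apply the last inequality to the positive and negative parts of $p-\mu\mathbf 1$. Each has $\ell^1$ norm at most 1, and each satisfies $\langle f,Lf\rangle\le\langle p,Lp\rangle$. Therefore

$$y(t):=|p-\mathbf 1/m|^2\le|p-\mu\mathbf 1|^2\le C\langle p,Lp\rangle^{1/2}.$$

Thus $y'=-2\langle p,Lp\rangle\le-cy^2$, and so $y(t)\le C/t$. The first claim follows because $h_t(a)=y(t)+1/m$.

By (2), the second quantity equals $(2/m)\,\mathrm{tr}(LH_{2t})$. This is at most $2\,\mathrm{tr}(H_t)/(mt)\le C/t^2$. □

Taking $t=e_k$ and summing $h_t(a)$ over $a$ gives $e_k\le Cm/k$. This is the source of the logarithmic bound mentioned in Sect. 1.

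## 3 Local planarity of the strata

For $t\ge1$, represent the rank $a$ by the point $\Phi_t(a)\in\mathbb R^m$, and define $S(t)$, as follows:

$$\Phi_t(a)=\sum_{k:\,e_k\ge t}e_ku_k(a)u_k,\qquad S(t)=\frac1m\sum_{k:\,e_k\ge t}e_k.$$

Both vanish when $t>m$. Equations (2) and (3) give

$$E|\Phi_t^\circ|^2=S(t),\qquad E\langle\xi,\Phi_t^\circ\rangle=\frac1m\sum_{k:\,e_k\ge t}(e_k-1)\ge(1-1/t)S(t).\tag{6}$$

If $\Phi_t^\circ$ lay in a plane determined by $X$, the Cauchy–Schwarz inequality would bound $E\langle\xi,\Phi_t^\circ\rangle$ by $\sqrt{2S(t)}$. Then (6) would force $S(t)$ to be at most about 2. This section shows that such a plane exists approximately.

For a function $\Phi$ from the ranks to $\mathbb R^m$, define

$$\beta(\Phi,x)=\inf_{\mathcal A}E[\mathrm{dist}(\Phi(R),\mathcal A)\mid X=x],$$

where $\mathcal A$ ranges over affine subspaces of dimension at most 2. A fixed countable dense family of subspaces gives the same infimum. Hence $\beta$ is measurable, and near-minimizers can be chosen measurably. The following inequality is proved in the appendix.

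**Lemma 4** *If $w\ge0$ is a function of the rank with at most $V$ nonzero entries, then*

$$E[w(R)\beta(\Phi,X)]\le CV^{1/3}\big\{E[w(R)|L\Phi(R)|]+E[|\Delta w|\,|\Delta\Phi|]\big\}.$$

We need two truncations, both here and in Sect. 4. Fix $1\le t\le m$, and put $\theta=t^{-11/10}$. Call a rank $a$ *heavy* if $h_t(a)\ge3\theta$, and *light* otherwise.

The first truncation deals with heavy ranks. Let $\Psi(a)$ have coordinates

$$\Psi_b(a)=(H_t(a,b)-\theta)_+.$$

Every row and column of this array has at most $1/\theta$ nonzero entries. Lemma 3 and the inequality $(s-\theta)_+^2\ge s^2-2\theta s$ for $s\ge0$ give

$$|\Psi(a)|^2\le C/t,\qquad E|\Delta\Psi|^2\le C/t^2,\qquad |\Psi(a)|^2\ge\theta\ \text{ if $a$ is heavy}.\tag{7}$$

The second truncation deals with light ranks. Put $D_t=\Phi_t-\Phi_{2t}$. The spectral expansion of $H_{2t}$ shows that

$$\sum_{k:\,e_k\ge t}u_k(a)^2\le8h_t(a)\le C/t.\tag{8}$$

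Using (2) for the last bound, we deduce that

$$|LD_t(a)|\le|L\Phi_t(a)|\le Ct^{-1/2},\qquad |D_t(a)|\le2t\sqrt{8h_t(a)}\le Ct^{1/2},\qquad E|\Delta D_t|^2\le C.\tag{9}$$

In particular, $|D_t(a)|\le r:=10t^{9/20}$ when $a$ is light.

Let $\Lambda(a)$ be the point nearest to $D_t(a)$ in the ball of radius $2r$ about the origin. Projection onto a convex set satisfies $|\Delta\Lambda|^2\le\langle\Delta\Lambda,\Delta D_t\rangle$. Hence (2) and (9) give

$$E|\Delta\Lambda|^2\le2E\langle\Lambda(R),LD_t(R)\rangle\le Crt^{-1/2}\le Ct^{-1/20}.\tag{10}$$

**Theorem 1** *For every population, every ranking rule, and every $t\ge1$,*

$$E\beta(\Phi_t,X)\le Ct^{-1/40}\{1+\sqrt{S(t)}\}.$$

*Proof* We may assume that $t\le m$. Write $\beta_t=\beta(\Phi_t,X)$. Apply Lemma 4 with $w=\Psi_b^2$, and sum over $b$. By (7),

$$\sum_b|\Delta(\Psi_b^2)|\le|\Delta\Psi|\,|\Psi(R)+\Psi(R')|\le Ct^{-1/2}|\Delta\Psi|.$$

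Using (7), (9), and $E|\Delta\Phi_t|^2=2S(t)$, we obtain

$$\theta E[\beta_t1\{R\text{ heavy}\}]\le C\theta^{-1/3}t^{-3/2}\{1+\sqrt{S(t)}\}.$$

The pairs $(X,R)$ and $(X,R')$ have the same law, so

$$E[\beta_t1\{R'\text{ heavy}\}]\le Ct^{-1/30}\{1+\sqrt{S(t)}\}.\tag{11}$$

Next, put $\gamma_t=\inf_zE[\,|D_t(R)-z|\mid X]$. Choosing $z=D_t(R')$ shows that $\gamma_t\le E[\,|\Delta D_t|\mid X,R']$. If $R'$ is light and $|\Delta D_t|\le r$, then $D_t(R)$ and $D_t(R')$ both lie in the ball of radius $2r$, and $\Delta D_t=\Delta\Lambda$. Therefore (9) and (10) give

$$E[\gamma_t1\{R'\text{ light}\}]\le E|\Delta\Lambda|+r^{-1}E|\Delta D_t|^2\le Ct^{-1/40}.\tag{12}$$

Together, (11) and (12) show that

$$E\min(\beta_t,\gamma_t)\le Ct^{-1/40}\{1+\sqrt{S(t)}\}.$$

Translating a subspace that approximates $\Phi_{2t}(R)$ gives $\beta_t\le\gamma_t+\beta_{2t}$. Hence $\beta_t\le\min(\beta_t,\gamma_t)+\beta_{2t}$. Iterate over $t,2t,4t,\ldots$ and take expectations. Since $S$ is nonincreasing, summing the geometric series proves the theorem. □

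## 4 Bounding the total gain

Theorem 1 does not yet control (6). The vector $\xi$ is high-dimensional, so even a small departure from a plane could have a large inner product with it. We overcome this by treating one scale at a time. At scale $t$, apart from a rare event, the number of relevant directions is bounded by a power of $t$.

**Theorem 2** *For every population, every ranking rule, and every $T\ge1$,*

$$\sum_{k:\,e_k\ge T}e_k\le m\,(2+CT^{-1/90}).$$

*Proof* Since $S(1)\le S(4)+4$, we may assume that $T\ge4$. Put $S=S(T)$ and $B=1+\sqrt S$, and let $t$ range over $T,2T,4T,\ldots$.

For each $t$, choose a subspace that comes within $t^{-1/40}$ of the infimum defining $\beta(\Phi_t,X)$. Let $Q_t=Q_t(X)$ be the orthogonal projection onto its direction space, and put $Z_t=Q_t\Phi_t^\circ$. Centering at the conditional mean at most doubles the expected distance. Thus Theorem 1 gives

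$$\|\Phi_t^\circ-Z_t\|_1\le CBt^{-1/40}.$$

Define

$$W_t=(\Phi_t^\circ-Z_t)-(\Phi_{2t}^\circ-Z_{2t})=D_t^\circ+Z_{2t}-Z_t.$$

Then $W_t=0$ for $t>m$, and

$$\Phi_T^\circ=Z_T+\sum_tW_t,\qquad \|W_t\|_1\le CBt^{-1/40},\qquad \|W_t\|_2\le CB.\tag{13}$$

We claim that

$$|E\langle\xi,W_t\rangle|\le CBt^{-1/90}.\tag{14}$$

Fix $t\le m$, and use the truncations from Sect. 3. The vector $\Lambda(a)$ lies in the span of the $u_k$ with $e_k\ge t$. By (8), the projection of $P\delta_a$ onto this span has norm at most $Ct^{-1/2}$. Hence (3) gives

$$|E\langle\xi,\Lambda^\circ\rangle|\le Crt^{-1/2}\le Ct^{-1/20}.\tag{15}$$

It remains to treat $W=W_t-\Lambda^\circ$. By (2), (10), and (13),

$$\|W\|_{4/3}\le\|W\|_1^{1/2}\|W\|_2^{1/2}\le CBt^{-1/80}.\tag{16}$$

Put $\Theta=D_t-\Lambda$. This function vanishes at light ranks and has norm at most $Ct^{1/2}$. Let $\mathcal U$ be the span of $E[\Theta(R)\mid X]$ and the ranges of $Q_t$ and $Q_{2t}$. This space is determined by $X$, has dimension at most 5, and contains $W-\Theta(R)$.

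Let $\mathcal N(b)=\{a:\langle\Psi(a),\Psi(b)\rangle>0\}$, a set of at most $\theta^{-2}$ ranks. Let $M$ be the largest norm of the projection of $\xi$ onto any of the spaces

$$\mathcal U\quad\text{and}\quad\mathcal U+\mathbb R\Theta(a),\qquad a\in\mathcal N(R').$$

These spaces have dimension at most 6. They are determined by $(X,R')$, which is independent of $\xi$. Applying Lemma 1(iii) to orthonormal bases and taking a union bound gives

$$\Pr(M>\sqrt6\,s)\le36(1+\theta^{-2})\exp(-s).$$

Therefore $\|M\|_4\le C\log t$.

Let $\mathcal B$ be the event that $R$ is heavy and $R\notin\mathcal N(R')$. On $\mathcal B$, the vectors $\Psi(R)$ and $\Psi(R')$ are orthogonal, so $|\Delta\Psi|^2\ge\theta$. By (7),

$$\Pr(\mathcal B)\le Ct^{-2}/\theta=Ct^{-9/10}.$$

Outside $\mathcal B$, the vector $W$ belongs to one of the spaces defining $M$. On $\mathcal B$, we still have $W-\Theta(R)\in\mathcal U$. In either case,

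$$|\langle\xi,W\rangle|\le M|W|+1_{\mathcal B}\big\{|\langle\xi,\Theta(R)\rangle|+M|\Theta(R)|\big\}.$$

Parts (ii) and (iii) of Lemma 1 give

$$\|\langle\xi,\Theta(R)\rangle\|_4\le\|\langle\zeta,\Theta(R)\rangle\|_4+Ct^{1/2}\le Ct^{1/2}.$$

Hölder's inequality and (16) now yield

$$E|\langle\xi,W\rangle|\le CBt^{-1/80}\log t+Ct^{-27/40}t^{1/2}\log t\le CBt^{-1/90}.$$

With (15), this proves (14).

Summing (14), and using (6) and (13), we obtain

$$E\langle\xi,Z_T\rangle\ge(1-1/T)S-CBT^{-1/90}.$$

The projection $Q_T$ has rank at most 2 and is independent of $\xi$. Hence $E|Q_T\xi|^2\le2$, and

$$\begin{aligned}0\le E|\Phi_T^\circ-Q_T\xi|^2&=S-2E\langle\xi,Z_T\rangle+E|Q_T\xi|^2\\&\le2-(1-2/T)S+CBT^{-1/90}.\end{aligned}\tag{17}$$

Because $T\ge4$, this implies $S/2\le2+C(1+\sqrt S)$, so $S\le C$. Substituting this bound in (17) gives $S\le2+CT^{-1/90}$. □

We can now prove the main result.

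**Theorem 3** *Inequality (1) holds for every $m\ge2$, every population, every ranking rule, and any $n\ge1$ uncorrelated characteristics. In particular, the total gain is at most an absolute constant times $m$, and it is at most $(2+o(1))m$ when $n=o(m)$.*

*Proof* Put $\nu=\min(n,m)$. For every $T\ge1$, Lemma 2 and Theorem 2 bound the total gain by

$$m(2+CT^{-1/90})+\nu T.$$

Take $T=(m/\nu)^{9/10}$. □

Correlated characteristics can be handled through their principal components.

**Corollary 1** *Let $Y=g(X)\in\mathbb R^p$ have mean $\mu$ and a finite covariance matrix with eigenvalues $\sigma_1^2\ge\cdots\ge\sigma_p^2>0$. Let $\hat\mu$ be the mean of a balanced ranked-set sample of size $N$. For every ranking rule and every $n\le\min(m,p)$,*

$$N\,E|\hat\mu-\mu|^2\ge\frac{(\sigma_1+\cdots+\sigma_n)^2}{m\{2+C(n/m)^{1/100}\}}.$$

*Proof* Let $\mathrm{RE}_k$ be the efficiency for the $k$th principal component. The left side is $\sum_k\sigma_k^2/\mathrm{RE}_k$. By the Cauchy–Schwarz inequality, it is at least $(\sum_{k\le n}\sigma_k)^2/\sum_{k\le n}\mathrm{RE}_k$. Apply Theorem 3, noting that $n\le m(n/m)^{1/100}$. □

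## 5 Two examples

Suppose first that units are ranked by a single variable, with ties broken at random. This covers perfect ranking, concomitant ranking, and the model of Dell and Clutter (1972). We include the ranking variable and the tie-breaker in $X$. The ranks are then those of a uniform variable $U$.

**Theorem 4** *Under ranking by a single variable, the total gain for $n$ uncorrelated characteristics is at most $(m-1)n/(n+1)$. If $m,n\to\infty$, suitable functions of $U$ have total gain $(1+o(1))m$.*

*Proof* Given $U$, the variable $R-1$ is binomial with parameters $m-1$ and $U$. Thus $g\mapsto E[E\{g(U)\mid R\}\mid U]$ is the Bernstein–Durrmeyer operator of degree $m-1$. Its nonzero eigenvalues on centered functions are (Derriennic 1981)

$$\lambda_k=\prod_{j=1}^k\frac{m-j}{m+j},\qquad k=1,\ldots,m-1.$$

Since

$$\frac1{\lambda_k}=\prod_{j=1}^k\left(1+\frac{2j}{m-j}\right)\ge1+\frac{k(k+1)}{m-1},$$

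we have $e_k-1\le(m-1)/\{k(k+1)\}$. For fixed $k$, the ratio of the two sides tends to 1 as $m\to\infty$. Both claims follow from Lemma 2. □

For the second example, let $X$ be uniform on the unit square. Divide the square into $m$ rectangles of area $1/m$ and diameter $O(m^{-1/2})$. For instance, use $\lfloor\sqrt m\rfloor$ rows with nearly equal numbers of cells, and make each row's height proportional to its number of cells. Let $y_1,\ldots,y_m$ be the centers. The *planar rule* chooses the ranks to minimize $\sum_j|X_j-y_{R_j}|^2$.

**Theorem 5** *Let $n\to\infty$ with $n\le m$. Under the planar rule, there are $n$ uncorrelated characteristics for which*

$$\sum_{j=1}^n\mathrm{RE}(g_j)\ge(2-o(1))\,m\,\frac{\log n}{\log m}.$$

*Consequently, if $n=o(m)$ and $\log n\sim\log m$, the supremum of the total gain over all populations, rules, and uncorrelated characteristics is $(2+o(1))m$.*

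*Proof* Ambrosio et al. (2019) proved that the expected squared 2-Wasserstein distance between the uniform law on the unit square and the empirical law of $m$ independent draws from it is asymptotic to $\log m/(4\pi m)$. The uniform law on $y_1,\ldots,y_m$ is within Wasserstein distance $O(m^{-1/2})$ of the uniform law on the square. The triangle inequality gives

$$s^2:=E|X-y_R|^2\le(1+o(1))\frac{\log m}{4\pi m}.\tag{18}$$

For each pair $\pm k$ in $\mathbb Z^2$ with $0<|k|\le\sqrt n/3$, take the functions $\sqrt2\cos(2\pi\langle k,x\rangle)$ and $\sqrt2\sin(2\pi\langle k,x\rangle)$. They are centered and orthonormal, and there are at most $n$ of them. Complete the list with further trigonometric functions.

The within-stratum variance of $g$ is at most $E\{g(X)-g(y_R)\}^2$. For the two functions belonging to $k$, these variances therefore sum to at most $8\pi^2E\langle k,X-y_R\rangle^2$. Group them with the two functions belonging to the rotation of $k$ through a right angle. The four variances sum to at most $8\pi^2|k|^2s^2$, so the four efficiencies sum to at least $2/(\pi^2|k|^2s^2)$. Each group accounts for four lattice points, and hence

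$$\sum_j\mathrm{RE}(g_j)\ge\frac1{2\pi^2s^2}\sum_{0<|k|\le\sqrt n/3}|k|^{-2}=(1+o(1))\frac{\log n}{2\pi s^2}.\tag{19}$$

Substituting (18) proves the first claim. Subtracting $n$ and applying Theorem 3 proves the second. □

Inequality (19) holds for any target points and any rule. Combined with Theorem 3 at $n=\lfloor m/\log m\rfloor$, it gives $s^2\ge(1-o(1))\log m/(4\pi m)$. Thus Theorem 3, whose proof assumes no geometry, contains the known lower bound for planar matching with its exact constant.

## 6 Conclusions and possible extensions

With the standard mean estimator, a set of $m$ units supplies a total efficiency gain of order at most $m$, however the units are ranked and however many uncorrelated characteristics are measured. For $o(m)$ characteristics, the asymptotic ceiling is $2m$. Ranking by one variable can reach half of it, and planar ranking reaches all of it when $\log n\sim\log m$. The same statements apply to the large-sample efficiencies of the standard JPS mean.

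The proof also describes rules that approach the ceiling. By (17), if $T\to\infty$ and $S(T)\to2$, then $\Phi_T^\circ-Q_T\xi\to0$ in mean square. A unit's displacement among the ranks is then essentially a two-dimensional projection of the imbalance among the other units.

We have not optimized $C$ or the exponents, and (1) is not a useful numerical bound for set sizes such as 3 or 4. We also do not claim that 2 is the best constant when $n$ is fixed or grows like $m^\alpha$ with $\alpha<1$. When $n$ is comparable to $m$, our results determine the order of the largest gain but not its constant. It would be interesting to know whether the total gain is always at most $2(m-1)$.

## 7 Appendix: Proof of Lemma 4

The proof has two parts. The first reduces the problem to three dimensions, and the second constructs a convex test function there.

*Part 1.* Let $Y$ be a random vector in $\mathbb R^m$ with finitely many values. Let $b$ be the infimum of $E\,\mathrm{dist}(Y,\mathcal V)$ over linear subspaces $\mathcal V$ of dimension at most 2. Let $G$ be an independent $3\times m$ matrix of independent standard normal entries, with rows $G_1,G_2,G_3$. Put

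$$\omega(G)=\min_{v\in\mathbb R^3,\,|v|=1}E_Y|\langle v,GY\rangle|.$$

We show that

$$E_G\,\omega(G)\ge cb.\tag{20}$$

Assume that $b>0$. Regard $f_i=\langle G_i,Y\rangle$ as an element of $L^1$ for the law of $Y$, and let $d_i$ be its distance from the span of the other two. A unit vector in $\mathbb R^3$ has a coordinate of absolute value at least $1/\sqrt3$, so $\omega\ge\min_id_i/\sqrt3$.

Condition on $G_1$ and $G_2$. By Auerbach's lemma, there is a linear projection $\Pi$ from $L^1$ onto the span of $f_1,f_2$ with norm at most 2. Hence $\|f_3-\Pi f_3\|_1\le3d_3$. Apply $\Pi$ to each coordinate of $Y$, and call the result $\widetilde Y$. Its values lie in a fixed subspace of dimension at most 2. Therefore

$$b':=E_Y|Y-\widetilde Y|\ge b,\qquad f_3-\Pi f_3=\langle G_3,Y-\widetilde Y\rangle.$$

It follows that $\|f_3-\Pi f_3\|_1/b'$ is a weighted average of absolute values of standard normal variables. The function $s^{-1/2}$ is convex, and the absolute value of a standard normal variable has a finite moment of order $-1/2$. Thus $Ed_3^{-1/2}\le Cb^{-1/2}$. The same bound holds for $d_1$ and $d_2$, so $E\omega^{-1/2}\le Cb^{-1/2}$. Jensen's inequality gives (20).

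Now let $Y$ have the law of $\Phi(R')-\Phi(a)$ given $R=a$, and write $\omega_a$ for the corresponding function. Given $(X,R)$, the rank $R'$ has law $q(X)$. Hence $b\ge E[\beta(\Phi,X)\mid R=a]$, and

$$E_G\,\omega_a(G)\ge cE[\beta(\Phi,X)\mid R=a].\tag{21}$$

*Part 2.* Fix $G$, and put $z(a)=G\Phi(a)$. Let $J$ be the support of $w$, which we may assume is nonempty. Choose $2|J|$ points in the unit ball of $\mathbb R^3$ whose pairwise distances are at least $cV^{-1/3}$. We call them slopes.

Assign two slopes to each $a\in J$, using every slope once, so as to maximize the sum of $\langle p,z(a)\rangle$ over the assigned pairs. By duality for the assignment problem, there are numbers $\alpha_p$ such that the maximum in

$$\varphi(y)=\max_p\{\langle p,y\rangle-\alpha_p\}$$

is attained at $y=z(a)$ by both slopes assigned to $a$. The function $\varphi$ is 1-Lipschitz. If the two slopes are $p$ and $p'$, then for every $y$,

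$$\varphi(z(a)+y)-\varphi(z(a))\ge\tfrac12\langle p+p',y\rangle+\tfrac12|\langle p-p',y\rangle|.$$

Set $y=z(R')-z(a)$ and condition on $R=a$. This gives

$$E[\varphi(z(R'))-\varphi(z(R))\mid R=a]\ge-|Lz(a)|+cV^{-1/3}\omega_a(G).$$

Multiply by $w(a)$ and average over $a$. By the exchangeability of $R$ and $R'$, the left side becomes

$$-\tfrac12E[\Delta w\,\Delta(\varphi\circ z)]\le\tfrac12E[|\Delta w|\,|\Delta z|].$$

Consequently,

$$cV^{-1/3}E[w(R)\omega_R(G)]\le E[w(R)|Lz(R)|]+\tfrac12E[|\Delta w|\,|\Delta z|].$$

Finally, average over $G$. Using (21) on the left and $E_G|Gy|\le\sqrt3\,|y|$ on the right proves Lemma 4. □
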